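\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[left=2cm,right=2cm,top=1.8cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\tcbset{halign title=center,colback=white,colbacktitle=white,coltitle=black,fonttitle=\bfseries}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
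\newcommand{\cU}{\mathcal U}
\newcommand{\fD}{\mathfrak D}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cvar}{\mathrm{CVaR}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}

\title{The Tracking Theorem:\\ Which Risk Quadrangles Estimate a Conditional Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Risk Quadrangle (RQ) allows regression with any convex error functional, not only an expected loss. A main reason for this generality is the hope of estimating conditional statistics that expected losses cannot reach, or of estimating familiar ones by linear programming. This paper determines when such a regression estimates a conditional statistic. Suppose that a law-invariant subregular error, finite on bounded random variables, recovers the slope of some conditional statistic in every problem with one binary regressor. Then either the statistic depends only on the ends of the support (wherever the deviation is positive), or the deviation is a monotone transform of a minimal expected convex loss. No smoothness is required of the error, and no regularity of the statistic. For finite errors on $\cL^p$, $p<\infty$, it follows that classical M-regression is the only regression whose solution does not depend on the distribution of the regressors. Further consequences are that least squares is the only way to track the mean, that quantile regression is the only coherent regression tracking anything other than the worst case, and that minimizing a convex risk of a symmetric loss tracks a statistic only for entropic risks. Conditional value-at-risk cannot be tracked even approximately: at level $0.95$, every error misses some slope by more than $12\%$ of the range of the response.
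\end{abstract}

\section{Introduction}

This paper proves a converse to the Regression Theorem of Rockafellar and Uryasev \cite{RU}, in the subregular framework of Grechuk, Malandii, Rockafellar, and Uryasev \cite{GMRU}. The definitions needed from these works are recalled below.

\paragraph{Background.} An error measure $\cE$ generates a deviation, a statistic, and a risk by
\[
\cD(X)=\min_C\cE(X-C),\qquad \cS(X)=\argmin_C\cE(X-C),\qquad \cR(X)=\E[X]+\cD(X).
\]
Generalized regression minimizes $\cE(Y-f(\mathbf X))$ over a class of functions that is closed under adding constants. By the decomposition theorem \cite{RUZ,RU,GMRU}, its solutions are found by minimizing $\cD(Y-f(\mathbf X))$ and then adjusting the intercept with $\cS$. The effect attributed to the regressors is therefore decided by the deviation alone.

Two positive results are known. If the error is of \emph{expectation type}, $\cE(X)=\E[e(X)]$, then the conditional statistic $\cS(Y\,|\,\mathbf X)$ solves the regression problem whenever it belongs to the class \cite{RU}. This is classical M-regression, and it is said to \emph{track} the statistic. For general errors, tracking holds in linear models with noise independent of the regressors, under technical conditions \cite{RR,GMRU}. In such models, however, all translation-equivariant statistics have the same slopes. The choice of a statistic affects the slopes only when the shape of the conditional distribution varies.

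\paragraph{Motivation.} The question is what errors beyond the expectation type estimate in that case.

\medskip
\textbf{\textit{Practical aspects.}} Such errors have been proposed for the regression of conditional value-at-risk (CVaR) \cite{RRM}, for linear programming versions of mean and expectile regression \cite{MU,GMRU}, and for distributionally robust regression \cite{GMRU}. Rank regression \cite{Jaeckel} is an older method of the same kind. A user of these methods needs to know whether a fitted coefficient describes the conditional distribution of the response, or also reflects how often each value of the regressors was sampled. Li, Zhang, and He \cite{LZH} recently showed by a counterexample that the error of \cite{RRM} does not recover conditional CVaR. That leaves open what other errors can do.

\medskip
\textbf{\textit{Theoretical aspects.}} It is remarked without proof in \cite[Section~4.1]{GMRU} that tracking is in general confined to the expectation type. This cannot hold literally. The errors $\|X\|_2$ and $\sigma(X)+|\E X|$ track the mean, and $\|X\|_\infty$ tracks the midrange. The Tracking Theorem (Theorem~\ref{thm:tracking}) shows that these examples display all the ways out: one may rescale the deviation, change the rule for the intercept, or look only at extreme outcomes. The following box lists the main consequences.

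\begin{tcolorbox}[title=\small Map of Results (law-invariant errors that are finite on bounded random variables)]
\small\centering
\begin{tabular}{p{0.41\textwidth}p{0.38\textwidth}l}
\emph{If} & \emph{then} & \\[2pt]
$\cE$ is finite on $\cL^p$, $p<\infty$, and the regression function does not depend on the design & the regression is an M-regression & Theorem~\ref{thm:design}\\[2pt]
the mean is tracked & $\cD$ is a function of the variance & Proposition~\ref{prop:mean}\\[2pt]
the target is $\cvar_\alpha$ & the worst-case relative slope error is at least $\alpha/(2(1+\sqrt\alpha)^2)$ & Theorem~\ref{thm:cvar}\\[2pt]
$\cR$ is coherent, and a statistic other than $\esssup$ is tracked & $\cR=(1-\lambda)\E+\lambda\cvar_\alpha$ & Theorem~\ref{thm:coherent}\\[2pt]
$\cE$ is a convex risk of a symmetric loss, and some statistic is tracked & that risk is entropic & Theorem~\ref{thm:entropic}
\end{tabular}
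\end{tcolorbox}

\textbf{\textit{Relation to earlier work.}} The theory of elicitability describes which statistics minimize an expected loss, and which losses serve a given statistic \cite{Osband,Gneiting,Weber,BB}. Dimitriadis, Fissler, and Ziegel \cite{DFZ} carry it over to regression and characterize the consistent M-estimators. In that theory the objective is an expectation from the outset. Here the objective is an arbitrary convex functional of the residual, and its expectation form is the conclusion. Csisz\'ar \cite{Csiszar} derived additive objectives from a locality axiom in the different setting of linear inverse problems.

The closest predecessor of Theorem~\ref{thm:coherent} is due to Embrechts, Mao, Wang, and Wang \cite{EMWW}. They show that, under a continuity condition, mixtures of the mean and CVaR are the only coherent Bayes risks. A Bayes risk is by definition a minimal expected loss, whereas we assume no such representation. The risks found in Theorem~\ref{thm:entropic} are those that Kupper and Schachermayer \cite{KS} obtained from time consistency.

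The proof adds a rare group to a population and differentiates the deviation with respect to the size of the group. The derivative is an influence function in the sense of Hampel \cite{Hampel}, and tracking forces it to act as a loss for the statistic. Tests with two-point laws, in the spirit of Osband's principle \cite{Osband} and of Weber \cite{Weber}, compare the losses that come from different populations. The remaining work is to join these locally defined losses into one, in the presence of insensitive zones and singular subgradients, and to recover the deviation from it.

\paragraph{Outline.} Section~\ref{sec:examples} shows what the results say about the quadrangles in \cite{GMRU}. Section~\ref{sec:theory} states and proves the Tracking Theorem. Section~\ref{sec:regression} treats design invariance, the mean, and CVaR. Section~\ref{sec:risk} treats coherent quadrangles and risk-averse learning.

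\section{Examples of Tracking and Its Failure}\label{sec:examples}

\begin{example}[Piecewise Linear Mean Quadrangle]
The error $\max\{\E[X_-],\E[X_+]\}$ has the mean as its statistic and $\frac12\E|X-\E X|$ as its deviation. Take two equally likely groups. In group $0$ the response is $Y_0=\pm2$ with equal probabilities. In group $1$ it is $Y_1=-1$ or $3$, with probabilities $3/4$ and $1/4$. Both conditional means are zero. With slope $c$, the deviation of the residual is
\[
\tfrac14\bigl(\max\{2,|c/2|\}+\E|Y_1-c/2|\bigr),
\]
and its unique minimizer is $c=-2$.
\end{example}

\begin{example}[Total Variation Quadrangle, $\beta\in(0,2)$]\label{ex:tv}
With $q_X$ the quantile function of $X$, the deviation in \cite[Example~10.2]{GMRU} equals $\int_0^{\beta/2}(\esssup X-q_X(u))\,du$. This is a nondecreasing functional of the random variable $\esssup X-X$. For a regressor with finitely many values, every residual $Z=Y-f(\mathbf X)$ satisfies $\esssup Z-Z\ge \esssup(Y|\mathbf X)-Y$, with equality for $f(\mathbf X)=\esssup(Y|\mathbf X)$. Hence the slopes track the conditional essential supremum, whatever the radius $\beta$.
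\end{example}

The next box covers every quadrangle in \cite[Examples 1--9 and 10.1--10.5]{GMRU}. The first three rows follow from the Regression Theorem, and the fourth is Example~\ref{ex:tv}. The entry ``none'' means that no statistic whatsoever is tracked. These entries are verified in Remark~\ref{rem:table}.

\begin{tcolorbox}[title=\small What the Quadrangles Track]
\small\centering
\begin{tabular}{lll}
\emph{Quadrangle} & \emph{Example in \cite{GMRU}} & \emph{Tracked statistic}\\[2pt]
Standard; extended Pearson & 1, 10.4 & mean\\
Asymmetric squared error; generalized extended Pearson & 6, 10.5 & expectile\\
Quantile; Vapnik error & 2, 5 & their own statistics\\
Total variation & 10.2 & essential supremum\\
CVaR-based; CVaR norm & 3, 4 & none\\
Piecewise linear expectile; piecewise linear mean; biased mean & 7, 8, 9 & none\\
Kullback--Leibler; Pearson & 10.1, 10.3 & none
\end{tabular}
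\end{tcolorbox}

\section{Theoretical Framework}\label{sec:theory}

\subsection{Definitions and Axioms}

Fix an atomless probability space and $p\in[1,\infty]$. Following \cite{GMRU}, a \emph{subregular deviation} is a closed convex functional $\cD:\cL^p\to[0,\infty]$ that vanishes on constants and is positive at some positive multiple of each nonconstant $X$. It is \emph{regular} if it is positive at each nonconstant $X$. Subregular and regular \emph{errors} are defined in the same way, with $0$ in place of the constants. By the Quadrangle Theorem of \cite{GMRU}, a subregular error $\cE$ gives a subregular deviation $\min_C\cE(X-C)$, and the minimum is attained.

\begin{definition}[Admissible deviation]
A subregular deviation is \emph{admissible} if it is law-invariant and finite on bounded random variables.
\end{definition}

All the quadrangles in Section~\ref{sec:examples} have admissible deviations. We write $\cD(F)$ for the value of $\cD$ at a law $F$, and identify laws with their distribution functions. Let $\cB$ be the set of laws on $\R$ with bounded support. For $F\in\cB$, let $[a_F,b_F]$ be the convex hull of the support, $w_F=b_F-a_F$ the \emph{width}, and $F^c$ the law of $X-c$ when $X\sim F$.

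\begin{definition}[Tracking]\label{def:tracking}
A \emph{statistic} is any map $T:\cB\to\R$ with $T(\delta_0)=0$. An admissible deviation $\cD$ \emph{tracks} $T$ if, for all $F,G\in\cB$ and $\eps\in(0,1)$,
\begin{equation}\label{eq:track}
T(F)-T(G)\in\argmin_{c}\ \cD\bigl((1-\eps)G+\eps F^c\bigr).
\end{equation}
The set of admissible deviations that track $T$ is denoted by $\fD(T)$.
\end{definition}

If $\P(A)=\eps$, and $Y$ has conditional law $F$ on $A$ and $G$ off $A$, then the function minimized in \eqref{eq:track} is the convex function $c\mapsto\cD(Y-c\one_A)$. So \eqref{eq:track} asks only that the true slope be one of the optimal slopes in the regression of $Y$ on $\one_A$. It does not involve the intercept, and $T$ need not be related to $\cS$. The condition $T(\delta_0)=0$ is a normalization. A set-valued statistic is covered by taking any selection.

\begin{definition}[Loss and scale]
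A \emph{loss} is a closed convex function $e:\R\to[0,\infty]$ whose zero set is a compact interval that contains $0$ and lies in the interior of $\dom e$. Put
\[
\cD_e(X)=\min_C\E[e(X-C)],\qquad \cS_e(X)=\argmin_C\E[e(X-C)].
\]
A \emph{scale} is a continuous, nondecreasing, unbounded function $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$ that is strictly increasing where it is positive. We set $h(\infty)=\infty$.
\end{definition}

By the Expectation and Quadrangle Theorems of \cite{GMRU}, $\cD_e$ is a law-invariant subregular deviation. It is admissible when $\dom e$ is unbounded.

\subsection{The Fundamental Theorem}

\begin{theorem}[Tracking Theorem]\label{thm:tracking}
Let $T$ be a statistic with $\fD(T)\neq\emptyset$. Then one of the following holds.
\begin{itemize}
\item[(A)] There is a loss $e$ with unbounded domain such that $T(F)\in\cS_e(F)$ for all $F\in\cB$. Moreover, an admissible deviation $\cD$ tracks $T$ if and only if, for some scale $h$,
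\begin{equation}\label{eq:rep}
\cD(X)=h\Bigl(\min_C\E[e(X-C)]\Bigr)\qquad\text{for all }X\in\cL^p.
\end{equation}
\item[(B)] There is a function $\beta$ such that $T(F)=b_F-\beta(w_F)$ whenever $\cD(F)>0$ for some $\cD\in\fD(T)$.
\end{itemize}
\end{theorem}

In case (A), take any data $(\mathbf X,Y)$ and any class of functions closed under adding constants, correctly specified or not. By \eqref{eq:rep}, every solution of the M-regression with loss $e$ minimizes $\cD(Y-f(\mathbf X))$. If $\cD$ is regular, or if the optimal value is positive, the two problems have the same solutions up to the intercept. In case (B) the statistic ignores the probabilities of the outcomes. Example~\ref{ex:tv} shows that this case occurs. It does not occur for finite deviations on $\cL^p$ with $p<\infty$ (Theorem~\ref{thm:design}).

The proof occupies the rest of this section. It uses two published facts. Recall that $X\le_{cx}Y$ means $\E[\phi(X)]\le\E[\phi(Y)]$ for all convex $\phi$. Equivalently, $\int_0^uq_X\ge\int_0^uq_Y$ for all $u\in[0,1]$, with equality at $u=1$.
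\begin{itemize}
\item[(F1)] A law-invariant closed convex functional on $\cL^p$ over an atomless space is nondecreasing for $\le_{cx}$. It is also lower semicontinuous along uniformly bounded sequences that converge in probability \cite{JST,Svindland,BKMS}.
\item[(F2)] A continuous convex function on a separable Banach space is G\^ateaux differentiable on a dense set (Mazur's theorem). It is G\^ateaux differentiable exactly where it has a single subgradient \cite[Chapter~1]{Phelps}.
\end{itemize}

\subsection{Subgradients and Rare Groups}

This subsection does not use tracking. For $v\in C[0,1]$, write $\cD(v)$ for $\cD(v(U))$, where $U$ is uniform on $[0,1]$. Let
\[
\cU=\{q\in C^1[0,1]:\ q'>0\text{ on }[0,1]\}.
\]
We identify $q\in\cU$ with the law $G=q^{-1}$ that has $q$ as its quantile function.

\begin{proposition}\label{prop:basic}
Let $\cD$ be a law-invariant subregular deviation.
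\begin{itemize}
\item[(a)] $\cD(X+C)=\cD(X)$, and $\cD(sX)\ge s\cD(X)$ for $s\ge1$. In particular, $\cD(sX)\to\infty$ as $s\to\infty$ for nonconstant $X$.
\item[(b)] For nonconstant $X\in\cL^p$ there are $q_n\in\cU$, not depending on $\cD$, such that $q_n(U)\le_{cx}X$, $q_n\to q_X$ in $L^1$, $q_n(0)\to\essinf X$, $q_n(1)\to\esssup X$, and $\cD(q_n)\to\cD(X)$.
\item[(c)] If $\cD$ is admissible, it is Lipschitz on bounded subsets of $\cL^\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) A closed convex function that is constant on one line is constant on each parallel line. The inequality follows from convexity and $\cD(0)=0$.

(b) We use the Bernstein--Durrmeyer polynomials \cite{Derriennic}. With $p_{nk}(u)=\binom nku^k(1-u)^{n-k}$, put
\[
q_n(u)=\sum_{k=0}^np_{nk}(u)\,(n+1)\int_0^1p_{nk}(s)q_X(s)\,ds .
\]
The coefficients of the $p_{nk}(u)$ are the expected order statistics of $n+1$ independent copies of $X$. They increase strictly with $k$, so $q_n\in\cU$. The first and last coefficients give the limits of $q_n(0)$ and $q_n(1)$. The kernel of the map $q_X\mapsto q_n$ is doubly stochastic, so $q_n(U)\le_{cx}X$ by Jensen's inequality. These maps are contractions of every $L^r$ and converge uniformly on continuous functions. Hence $q_n\to q_X$ in $L^p$ if $p<\infty$, and boundedly in $L^1$ if $p=\infty$. Closedness and (F1) give $\cD(q_n)\to\cD(X)$.

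(c) If $|X|\le M$, then $X-\E X$ is dominated in $\le_{cx}$ by the symmetric law on $\{-2M,2M\}$. So the convex function $\cD$ is bounded on bounded sets, and hence Lipschitz on them.
\end{proof}

Let $\cD$ be admissible. Call $q\in\cU$ a \emph{smooth point} of $\cD$ if $\cD(q)>0$ and $\cD$, as a function on $C[0,1]$, has a single subgradient $\mu$ at $q$. This subgradient is a finite signed measure on $[0,1]$. Apply (F2) on $C^1[0,1]$, and note that a measure is determined by its action on $C^1[0,1]$. It follows that \emph{smooth points are $C^1$-dense in $\{q\in\cU:\cD(q)>0\}$}. Adding a constant to a smooth point gives a smooth point with the same $\mu$.

\begin{proposition}\label{prop:gradient}
At a smooth point,
\[
\mu=Q(u)\,du+m_+\delta_1-m_-\delta_0,
\]
where $m_\pm\ge0$ and $Q$ is integrable and nondecreasing. If $m_+=0$, then $Q>0$ near $1$. If $m_-=0$, then $Q<0$ near $0$.
\end{proposition}

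\begin{proof}
Translation invariance gives $\mu([0,1])=0$. Hence $\int v\,d\mu=\int_0^1v'\Lambda\,du$ for $v\in C^1[0,1]$, where $\Lambda(u)=\mu((u,1])$.

Let $\eta\ge0$ be smooth with compact support in $(0,1)$. For small $s>0$ we have $q+s\eta'\in\cU$ and $q+s\eta'\le_{cx}q$. By (F1), $\int\eta''\Lambda\,du\le0$. So the right-continuous function $\Lambda$ is concave on $(0,1)$. Similarly, if $v\in C^1[0,1]$ is nondecreasing with integral zero, then $q-sv\le_{cx}q$ for small $s>0$. This gives $\int v'\Lambda\,du\ge0$, so $\Lambda\ge0$. Finally, $\int q\,d\mu\ge\cD(q)>0$. Thus $\Lambda\not\equiv0$, and concavity gives $\Lambda>0$ on $(0,1)$. All claims follow with $Q=-\Lambda'$, $m_-=\Lambda(0+)$, and $m_+=\Lambda(1-)$.
\end{proof}

Let $G$ be the law of a smooth point, with support $[a,b]$. Taking $Q$ right-continuous, we call $\psi_G=Q\circ G$ the \emph{score} of $G$. It is nondecreasing and integrable on $(a,b)$. Let $e_G$ be a primitive of $\psi_G$ on $[a,b]$.

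\begin{proposition}\label{prop:rare}
Let $G$ be a smooth point and $H\in\cB$.
\begin{itemize}
\item[(a)] If $[a_H,b_H]\subset(a,b)$, then, as $\eps\downarrow0$,
\[
\cD\bigl((1-\eps)G+\eps H\bigr)=\cD(G)+\eps\int e_G\,d(H-G)+o(\eps).
\]
\item[(b)] If $a_H\ge a$ and $b_H\ge b$, then $\liminf_{\eps\downarrow0}\cD((1-\eps)G+\eps H)\ge\cD(G)+m_+(b_H-b)$. The mirror statement holds at the left end, with $m_-(a-a_H)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $q_\eps$ be the quantile function of the mixture.

(a) The mixture has support $[a,b]$, so $q_\eps$ is continuous and agrees with $q$ at $0$ and $1$. Write $q_\eps(u)=q(u_\eps)$. The definition of a quantile gives
\[
u_\eps-H(q(u_\eps))\le\frac{u_\eps-u}{\eps}\le u_\eps-H(q(u_\eps)-).
\]
So $(q_\eps-q)/\eps$ is uniformly bounded, and it converges to $v(u)=q'(u)\bigl(u-H(q(u))\bigr)$ off a countable set. A change of variables and integration by parts give
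\[
\int_0^1vQ\,du=\int_a^b(G-H)\psi_G\,dx=\int e_G\,d(H-G).
\]
The subgradient inequality and dominated convergence now prove the lower bound in (a).

If $H$ is continuous, the convergence to $v$ is uniform, and $v(0)=v(1)=0$. Then (a) follows because $\cD$ is locally Lipschitz and G\^ateaux differentiable at $q$. For general $H$, let $H_\eta$ be its convolution with the uniform law on $[-\eta,\eta]$. Replacing $H$ by $H_\eta$ increases the mixture in $\le_{cx}$. Apply the continuous case and let $\eta\downarrow0$ to obtain the upper bound.

(b) Apply the subgradient inequality to the approximations of $q_\eps$ from Proposition~\ref{prop:basic}(b). In the limit,
\[
\cD\bigl((1-\eps)G+\eps H\bigr)\ge\cD(G)+\int_0^1(q_\eps-q)Q\,du+m_+(b_H-b).
\]
The integral tends to zero, since $q_\eps\to q$ boundedly on $(0,1)$.
\end{proof}

\subsection{Centered Laws and Probes}

Fix a statistic $T$ with $\fD(T)\ne\emptyset$, and let
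\[
\cN=\{F^{T(F)}:F\in\cB\}
\]
be the set of \emph{centered} laws. It contains $\delta_0$. Call $t$ a \emph{center} of $H\in\cB$ if $H^t\in\cN$. Every law in $\cB$ has a center. By \eqref{eq:track} and translation invariance,
\begin{equation}\label{eq:center}
t\in\argmin_c\ \cD\bigl((1-\eps)G+\eps H^c\bigr)
\end{equation}
whenever $\cD\in\fD(T)$, $G\in\cN$, $\eps\in(0,1)$, and $t$ is a center of $H$.

A \emph{probe} is a law $G\in\cN$ together with a deviation in $\fD(T)$ of which it is a smooth point. Every smooth point of such a deviation has a translate that is a probe. Different probes may come from different deviations. A probe is \emph{two-signed} if its score takes both positive and negative values.

\begin{proposition}\label{prop:probe}
Let $G$ be a probe with support $[a,b]$.
\begin{itemize}
\item[(a)] Let $[a_H,b_H]\subset(a,b)$, and let $t$ be a center of $H$. If $\int\psi_G(x-)\,dH(x)>0$, then $t>0$. If $\int\psi_G\,dH<0$, then $t<0$.
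\item[(b)] Let $F\in\cN$ and $w_F<b-a$. If $m_+>0$, then $b_F\le b$. If $m_->0$, then $a_F\ge a$.
\item[(c)] Let $G'$ be another probe, and let $I=(a,b)\cap(a_{G'},b_{G'})$. If $\psi_G$ takes both signs on $I$, then $\psi_{G'}=\kappa\psi_G$ on $I$ for some $\kappa\ge0$.
\item[(d)] If $\psi_G\le0$ and $\psi_G\not\equiv0$, then there is $\eta>0$ such that $b_F=b$ for all $F\in\cN$ with $b-a-\eta<w_F<b-a$. The mirror statement holds if $\psi_G\ge0$ and $\psi_G\not\equiv0$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) If $t\le0$, the convex function in \eqref{eq:center} is nondecreasing on $[0,\infty)$ for every $\eps$. Proposition~\ref{prop:rare}(a) then gives $\int e_G(x-c)\,dH\ge\int e_G(x)\,dH$ for small $c>0$. Divide by $c$ and let $c\downarrow0$ to get $\int\psi_G(x-)\,dH\le0$. The second claim is symmetric.

(b) Suppose $m_+>0$ and $b_F>b$. Then $a_F>a$, and Proposition~\ref{prop:rare}(b) gives $\liminf\cD((1-\eps)G+\eps F)>\cD(G)$. But some translate $F^c$ is supported in $(a,b)$, and for it the limit is $\cD(G)$. This contradicts \eqref{eq:center} with $t=0$. The left end is symmetric.

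(c) Let $x,y\in I$ be continuity points of both scores, with $\psi_G(x)<0<\psi_G(y)$. Put $H_\pi=(1-\pi)\delta_x+\pi\delta_y$. By (a), the affine functions $\pi\mapsto\int\psi_G\,dH_\pi$ and $\pi\mapsto\int\psi_{G'}\,dH_\pi$ never have strictly opposite signs. The first changes sign inside $(0,1)$, so the second is a nonnegative multiple of it. Thus
\[
\psi_{G'}(x)/\psi_G(x)=\psi_{G'}(y)/\psi_G(y)\ge0
\]
for all such pairs, and the ratio is a constant $\kappa$. If $z\in I$ is a common continuity point with $\psi_G(z)=0$, apply (a) to $(1-\pi)\delta_z+\pi\delta_x$ and $(1-\pi)\delta_z+\pi\delta_y$ and let $\pi\downarrow0$. This gives $\psi_{G'}(z)=0$. Right-continuity extends the identity to all of $I$.

(d) Choose $\eta$ with $\psi_G<0$ on $(a,a+\eta)$. Every translate $H$ of $F$ supported in $(a,b)$ has $a_H<a+\eta$, so $\int\psi_G\,dH<0$. By (a), $F$ lies to the right of all these translates, and therefore $b_F\ge b$. Proposition~\ref{prop:gradient} gives $m_+>0$, so $b_F\le b$ by (b).
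\end{proof}

\subsection{Proof of the Tracking Theorem}

We say that we are in \emph{Case A} if some probe is two-signed, and in \emph{Case B} otherwise.

\begin{proof}[Proof of (B) in Case B]
We first show that every probe $G$, with support $[a,b]$, satisfies
\begin{equation}\label{eq:nested}
[a_F,b_F]\subset[a,b]\qquad\text{for all }F\in\cN\text{ with }w_F<b-a.
\end{equation}
By symmetry it suffices to show $b_F\le b$. If $m_+>0$, this is Proposition~\ref{prop:probe}(b). If $m_+=0$, then $\psi_G$ is positive near $b$, and hence nonnegative everywhere. Take a translate $H$ of $F$ supported in $(a,b)$, with $b_H$ close to $b$. Then $\int\psi_G(x-)\,dH>0$, so $F$ lies to the left of $H$, and $b_F<b$.

Now let $F\in\cB$, $\cD\in\fD(T)$, and $\cD(F)>0$. By Proposition~\ref{prop:basic}(b), some $q\in\cU$ has width at most $w_F$ and $\cD(q)>0$. Stretching and perturbing $q$ gives probes whose widths exceed $w_F$ by arbitrarily little. By \eqref{eq:nested}, all centered laws of width $w_F$ then have the same right endpoint. Call it $\beta(w_F)$. Applying this to $F^{T(F)}$ proves (B).
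\end{proof}

\begin{proof}[Proof of (A) in Case A]
Fix a two-signed probe $G_0$, with quantile function $q_0$, score $\psi_0$, support $[a_0,b_0]$, and deviation $\cD_0$. Define its \emph{zero interval} $Z=[z_-,z_+]\subset(a_0,b_0)$ by
\[
z_-=\sup\{x:\psi_0(x)<0\},\qquad z_+=\inf\{x:\psi_0(x)>0\}.
\]
We write $|I|$ for the length of an interval $I$.

\medskip\noindent\textbf{Step 1: construction of the loss.}
Every centered point mass is located in $Z$. Indeed, if $\delta_s\in\cN$ and $z_+<y<\min\{s,b_0\}$, then $\delta_y$ has the negative center $y-s$, contrary to Proposition~\ref{prop:probe}(a). The case $s<z_-$ is symmetric. In particular, $0\in Z$.

Let $\cK$ be the set of two-signed probes with zero interval $Z$. Let $J=(j_-,j_+)\supset Z$ be the union of the interiors of their supports. By Proposition~\ref{prop:probe}(c), any two of their scores are positive multiples of each other where both are defined. Rescale each to agree with $\psi_0$ near $Z$. They then agree on all overlaps and define a nondecreasing function $\psi$ on $J$. Put $e(x)=\int_0^x\psi$ on $J$. Extend $e$ by limits to the finite endpoints of $J$, and by $+\infty$ beyond them. Then $e$ is a loss with zero set $Z$.

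\medskip\noindent\textbf{Step 2: location of the atoms.}
We claim that every probe, with support $[a,b]$, satisfies
\begin{equation}\label{eq:atoms}
m_+>0,\ a<z_-\ \Longrightarrow\ b\ge j_+;\qquad\qquad m_->0,\ b>z_+\ \Longrightarrow\ a\le j_-.
\end{equation}
Suppose that $m_+>0$, $a<z_-$, and $b<j_+$. Put $y=\max\{b,z_-\}\in J$, so that $y-z_-<b-a$. Choose a member of $\cK$ with $y$ in the interior of its support. In that interior, choose $x<z_-$ with $y-x<b-a$. For small $\pi>0$, the law $H=(1-\pi)\delta_x+\pi\delta_y$ has $\int\psi\,dH<0$, and so it has a center $t<0$. The centered law $H^t$ has width less than $b-a$ and right endpoint $y-t>b$. This contradicts Proposition~\ref{prop:probe}(b). The second implication is symmetric.

\medskip\noindent\textbf{Step 3: classification of the probes wider than $Z$.}
Let $G$ be a probe with quantile function $q$, subgradient $\mu$, and $b-a>|Z|$. We claim that one of the following holds:
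\begin{itemize}
\item[(i)] $G\in\cK$, $\cD_e(q)=\int_0^1e(q)\,du<\infty$, and $\mu$ is a positive multiple of a subgradient of $\cD_e$ at $q$;
\item[(ii)] $J\subset(a,b)$ and $\psi_G=0$ on $J$.
\end{itemize}

First we show that $Z\subset(a,b)$. Suppose $a\ge z_-$. Then $b>z_+$ and $a>j_-$, so $m_-=0$ by \eqref{eq:atoms}. Hence $\psi_G(x)<0$ for $x>a$ close to $a$. If $a\ge z_+$, such a $\delta_x$ has a negative center, which puts a centered point mass to the right of $Z$. This was excluded in Step 1. If $a<z_+$, take such an $x$ with $x<z_+$, and take $y\in(z_+,\min\{b,b_0\})$. For small $\pi>0$, a center of $(1-\pi)\delta_x+\pi\delta_y$ is negative according to $G$ and positive according to $G_0$, which is impossible. Thus $a<z_-$, and symmetrically $b>z_+$.

Comparing $G$ with the members of $\cK$ by Proposition~\ref{prop:probe}(c) now gives $\psi_G=\kappa\psi$ on $(a,b)\cap J$, for a single $\kappa\ge0$.

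Suppose $\kappa=0$. If $b<j_+$, then $\psi_G=0$ near $b$, so $m_+>0$, contrary to \eqref{eq:atoms}. Hence $b\ge j_+$, and likewise $a\le j_-$. This is (ii).

Suppose $\kappa>0$. Then $G\in\cK$ and $(a,b)\subset J$. The loss $e$ is bounded on $[a,b]$ because $\psi_G$ is integrable. By \eqref{eq:atoms}, $m_+>0$ forces $b=j_+$, and $m_->0$ forces $a=j_-$. Let $v\in C[0,1]$ and $C\in\R$ satisfy $\int e(v-C)\,du<\infty$. Then $j_-\le v-C\le j_+$, so the atoms of $\mu$ contribute a nonpositive amount to $\int(v-C-q)\,d\mu$. By convexity of $e$,
\[
\kappa\int_0^1\bigl(e(v-C)-e(q)\bigr)du\ \ge\ \int_0^1(v-C-q)Q\,du\ \ge\ \int(v-C-q)\,d\mu=\int(v-q)\,d\mu .
\]
Taking $v=q$ gives $\cD_e(q)=\int e(q)\,du$. Minimizing over $C$ for general $v$ then gives (i).

\medskip\noindent\textbf{Step 4: each $\cD\in\fD(T)$ is constant on the level surfaces of $\cD_e$.}
For $\rho>0$, the set $L_\rho=\{v\in C[0,1]:\cD_e(v)\le\rho\}$ is closed and convex, and it contains a ball around $0$. Its gauge $\gamma_\rho(v)=\inf\{s>0:v/s\in L_\rho\}$ is therefore Lipschitz. It is positive on nonconstant functions by Proposition~\ref{prop:basic}(a). Put
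\[
\Sigma_\rho=\{q\in\cU:\gamma_\rho(q)=1\}.
\]
Again by Proposition~\ref{prop:basic}(a), $\Sigma_\rho$ contains every $q\in\cU$ with $\cD_e(q)=\rho$. Every function in $L_\rho$ has oscillation at most $|J|$.

We claim that at each $q\in\Sigma_\rho$ the deviation $\cD$ has a subgradient $\nu$ with
\begin{equation}\label{eq:normal}
\int(v-q)\,d\nu\le0\qquad\text{for all }v\in L_\rho .
\end{equation}
If $\cD(q)=0$, take $\nu=0$. Otherwise, approximate $(1+1/n)q$ to get smooth points $q_n\notin L_\rho$ with $q_n\to q$ in $C^1$. Their subgradients $\mu_n$ are bounded. Along a subsequence they converge weak$^*$ to a subgradient $\nu$ at $q$. Since $\cD_e(q_n)>0$, each $q_n$ is wider than $Z$, so Step 3 applies to a centered translate of it. We may assume that the same alternative holds for all $n$.

Under (i), $\cD_e(v)\le\rho<\cD_e(q_n)$ gives $\int(v-q_n)\,d\mu_n\le0$, and \eqref{eq:normal} follows in the limit.

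Under (ii), the widths of the $q_n$ are at least $|J|$ and converge to the width of $q$. So $q(1)-q(0)=|J|$. The derivatives $q_n'$ are bounded away from zero. Hence $\mu_n$ vanishes on an interval $(u_n,u_n')$ with $u_n\to0$ and $u_n'\to1$. It is nonpositive to the left of this interval and nonnegative to the right, and it has total mass zero. Thus $\nu=m(\delta_1-\delta_0)$ with $m\ge0$. Now \eqref{eq:normal} holds because $v(1)-v(0)\le|J|$ on $L_\rho$. The claim is proved.

Given $q,\tilde q\in\Sigma_\rho$, divide $(1-s)q+s\tilde q$ by its gauge. This gives a Lipschitz path $\xi_s$, $0\le s\le1$, from $q$ to $\tilde q$. It lies in $\Sigma_\rho$ and in the span of $q$ and $\tilde q$. We use the usual chain rule argument for convex functions (cf.\ \cite[Lemma~3.3]{Brezis}). Let $s_0\in(0,1)$ be a point where both $\xi_s$ and $\cD(\xi_s)$ are differentiable, and let $\nu$ be the subgradient just constructed at $\xi_{s_0}$. At $s_0$, the function $\int\xi_s\,d\nu$ has a maximum, and $\cD(\xi_s)-\int\xi_s\,d\nu$ has a minimum. So the Lipschitz function $\cD(\xi_s)$ has derivative zero almost everywhere.

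Therefore $\cD$ takes a single value $h(\rho)$ on $\Sigma_\rho$, and
\begin{equation}\label{eq:partial}
\cD(q)=h(\cD_e(q))\qquad\text{for }q\in\cU\text{ with }0<\cD_e(q)<\infty .
\end{equation}

\medskip\noindent\textbf{Step 5: $J$ is unbounded.}
Suppose $|J|<\infty$, and apply Step 4 to $\cD_0$. Let $0<\rho<\rho'$ and $\frac12<\theta<1$. There is $q\in\cU\cap L_\rho$ with values in $J$ and width at least $\theta|J|$: take $q$ close to $0$ outside short neighborhoods of $u=0$ and $u=1$. Then
\[
\theta\le\gamma_{\rho'}(q)\le\gamma_\rho(q)\le1 .
\]
As $\theta\uparrow1$, the points $q/\gamma_\rho(q)\in\Sigma_\rho$ and $q/\gamma_{\rho'}(q)\in\Sigma_{\rho'}$ stay bounded, and their uniform distance tends to zero. By Proposition~\ref{prop:basic}(c), $h(\rho)=h(\rho')$. So $h$ is constant. However, \eqref{eq:partial} applies to $q_0$ and to $sq_0$ for $s<1$ close to $1$, and $\cD_0(sq_0)\le s\cD_0(q_0)<\cD_0(q_0)$. This contradiction shows that $J$ is unbounded. In particular, $\cD_e$ is admissible.

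\medskip\noindent\textbf{Step 6: the representation.}
Let $\cD\in\fD(T)$. Apply \eqref{eq:partial} along a ray $s\mapsto sq$. On this ray both deviations are continuous, nondecreasing, unbounded, and strictly increasing where positive. Hence $h$ has these properties on $(0,\infty)$.

To find $h(0+)$, assume $j_+=\infty$; the case $j_-=-\infty$ is symmetric. Put $v_n(u)=(|Z|+1)u^n+u/n$. Then $v_n\in\cU$ and
\[
0<\cD_e(v_n)\le\cD_e(2v_n)\le\int_0^1e(2v_n)\,du\to0 .
\]
The inequality $2\cD(v_n)\le\cD(2v_n)$ gives $2h(0+)\le h(0+)$. So $h(0+)=0$, and $h$ is a scale once we set $h(0)=0$.

If $q\in\cU$ and $\cD_e(q)=0$, then $\cD(q)\le\cD(q/\gamma_\rho(q))=h(\rho)$ for all $\rho>0$, so $\cD(q)=0$. Thus $\cD=h\circ\cD_e$ on $\cU$. Proposition~\ref{prop:basic}(b), applied to $\cD$ and $\cD_e$, extends this identity to $\cL^p$.

\medskip\noindent\textbf{Step 7: the statistic, and the converse.}
By Step 3, $0\in\cS_e(G_0)$. If some $c\ne0$ were another minimizer, $e$ would be affine between $x$ and $x-c$ for almost every $x\in(a_0,b_0)$. It would then be affine on $(a_0,b_0)$, although $\psi_0$ takes both signs. So $\cS_e(G_0)=\{0\}$.

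For all $F,G\in\cB$, the definition of $\cD_e$ gives
\begin{equation}\label{eq:mix}
\cD_e\bigl((1-\eps)G+\eps F^c\bigr)\ge(1-\eps)\cD_e(G)+\eps\cD_e(F),
\end{equation}
with equality exactly when $c\in\cS_e(F)-\cS_e(G)$. Let $h_0$ be the scale of $\cD_0$. Take $G=G_0$, and take $\eps$ so small that $h_0((1-\eps)\cD_e(G_0))>0$. Then $h_0$ is strictly increasing on the values in \eqref{eq:mix}. By \eqref{eq:center}, equality must hold at $c=T(F)$. Hence $T(F)\in\cS_e(F)$.

Consequently, equality holds in \eqref{eq:mix} at $c=T(F)-T(G)$ for all $F$, $G$, and $\eps$. So every admissible deviation of the form \eqref{eq:rep} tracks $T$.
\end{proof}

\begin{remark}\label{rem:all}
In Case A, every probe belongs to $\cK$. Indeed, \eqref{eq:rep} shows that it is wider than $Z$, and alternative (ii) is excluded by Step 5. Thus every probe has zero interval $Z$, and its score is a positive multiple of $\psi$.
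\end{remark}

\begin{remark}[Scope]
In Case B the theorem describes the statistic, but not all the deviations that track it. The symmetric ones are found in Proposition~\ref{prop:symmetric}. Deviations that are infinite at some bounded random variable are not covered.
\end{remark}

\section{Generalized Regression and Statistical Estimation}\label{sec:regression}

\subsection{Invariance with Respect to the Design}

One may have no statistic in mind, and ask only that the regression function stay optimal when the groups are sampled in other proportions.

\begin{definition}[Design invariance]
An admissible deviation $\cD$ is \emph{design invariant} if, for every finite list $F_1,\dots,F_k\in\cB$, a single vector $(c_1,\dots,c_k)$ minimizes $\cD(\sum_i\pi_iF_i^{c_i})$ for all weights $\pi_i\ge0$ with $\sum_i\pi_i=1$.
\end{definition}

We use the following continuity condition.
\begin{itemize}
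\item[(L)] $\cD(X_n)\to0$ whenever the $X_n$ are uniformly bounded and tend to $0$ in probability.
\end{itemize}
It holds whenever $\cD$ is finite on $\cL^p$ with $p<\infty$, because a finite closed convex function on a Banach space is continuous.

\begin{theorem}[Design Theorem]\label{thm:design}
For an admissible deviation $\cD$ satisfying (L), the following are equivalent:
\begin{itemize}
\item[(a)] $\cD$ tracks some statistic;
\item[(b)] $\cD$ is design invariant;
\item[(c)] $\cD=h\circ\cD_e$ for a finite loss $e$ and a scale $h$.
\end{itemize}
Moreover, every statistic tracked by $\cD$ falls under Case A.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(c). At a smooth point $q$ of $\cD$, for every $s>0$,
\[
s\int u^n\,d\mu\le\cD(su^n)-\cD(q)+\int q\,d\mu .
\]
Let $n\to\infty$ and then $s\to\infty$. By (L), $m_+=0$. The functions $-s(1-u)^n$ give $m_-=0$ in the same way. By Proposition~\ref{prop:gradient}, the probes of $\cD$ are two-signed, so we are in Case A. Suppose $j_+<\infty$. For a fixed large $s$ and all events with $0<\P(A)\le\frac12$, we would have $\cD(s\one_A)\ge h(\frac12e(j_+-s))>0$, contrary to (L). The same argument gives $j_-=-\infty$, so $e$ is finite.

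(c)$\Rightarrow$(b). Take $c_i\in\cS_e(F_i)$ and argue as in \eqref{eq:mix}.

(b)$\Rightarrow$(a). Put $I_{\delta_0}=\{0\}$. For every other $F\in\cB$, let $I_F$ be the set of minimizers of $c\mapsto\cD(\frac12\delta_0+\frac12F^c)$. This convex function is coercive, because $\cD(Y-c\one_A)\ge2\cD(-\frac c2\one_A)-\cD(-Y)$. So $I_F$ is nonempty and compact.

Each instance of \eqref{eq:track} is a closed condition on a point $T$ of the compact product $\prod_FI_F$. The instances with $F=G$ always hold. Indeed, $Y$ is then independent of $A$, so $Y-c\eps\le_{cx}Y-c\one_A$. Given finitely many other instances, apply (b) to the distinct laws involved, together with $\delta_0$. Shift the resulting vector so that its entry for $\delta_0$ is zero. Its entries then lie in the sets $I_F$ and satisfy these instances. By compactness, some $T$ satisfies all instances.
\end{proof}

\subsection{Means, Expectiles, and Quantiles}

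\begin{proposition}\label{prop:mean}
Let $T$ be the mean, an expectile, or the lower $\alpha$-quantile, with levels in $(0,1)$. Let $\cD_T$ be the variance, the minimal asymmetric mean squared error, or $\cvar_\alpha-\E$, respectively. An admissible deviation tracks $T$ if and only if it equals $h\circ\cD_T$ for a scale $h$.
\end{proposition}

\begin{proof}
The regular deviation $\cD_T$ tracks $T$ by \eqref{eq:mix}. Alternative (B) fails, because $T(\one_A)$ varies with $\P(A)\in(0,1)$. So (A) holds, and $\cD_T=h_T\circ\cD_e$ for a scale $h_T$. By regularity, $h_T$ is positive on $(0,\infty)$, and is therefore invertible. Substitute $\cD_e=h_T^{-1}\circ\cD_T$ in \eqref{eq:rep}.
\end{proof}

\begin{remark}[Least squares is not a linear program]
On samples of three equally likely observations, the positive sublevel sets of a scale of the variance are circular cylinders. An error that is representable by a linear program has a polyhedral deviation on such samples. Hence no such error with an admissible deviation tracks the conditional mean.
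\end{remark}

\subsection{Conditional Value-at-Risk}

Recall that $\cvar_\alpha(X)=\frac1{1-\alpha}\int_\alpha^1q_X(u)\,du$. The following bound is uniform over all errors, so it also rules out increasingly accurate approximations.

\begin{theorem}[CVaR Gap Theorem]\label{thm:cvar}
Let $\cD$ be admissible, $\alpha\in(0,1)$, and
\[
0<\delta<\frac{\alpha}{2(1+\sqrt\alpha)^2}.
\]
There are $M>0$, an event $A$ with $0<\P(A)<1$, and a response $Y$ with values in $[0,M]$ such that every minimizer $c$ of $\cD(Y-c\one_A)$ satisfies
\[
\bigl|\,c-\bigl(\cvar_\alpha(Y\,|\,\one_A=1)-\cvar_\alpha(Y\,|\,\one_A=0)\bigr)\bigr|>\delta M .
\]
If $\cD$ is regular, one can take $M=1$.
\end{theorem}

For $\alpha=0.95$ one can take $\delta=0.12$.

\begin{proof}
Write $T=\cvar_\alpha$, $s=1/(1+\sqrt\alpha)$, and $\Delta=\alpha s^2>2\delta$. The laws
\[
H_1=\delta_s,\qquad H_2=\sqrt\alpha\,\delta_0+(1-\sqrt\alpha)\delta_1,\qquad H_3=(1-\sqrt\alpha)H_1+\sqrt\alpha\,H_2
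\]
satisfy $T(H_1)=T(H_2)=s$ and $T(H_3)=s+\Delta$.

On the convex set of $q\in\cU$ with $q(0)=0$ and $q(1)=1$, the functional $T$ is affine and takes values arbitrarily close to $0$ and to $1$. Choose such a $q$ with $T(q)=s+\Delta/2$, and choose $M$ with $\cD(Mq)>0$. Replacing $\cD$ by $\cD(M\,\cdot)$, we may assume $M=1$.

Take a smooth point $G$ close to $q$, with support $[a,b]\subset[0,1]$ and $a<s/8$, and put $\tau=T(G)$. Move the three atoms $0,s,1$ slightly, to continuity points of $\psi_G$ in $(a,b)$. If $G$ is close enough to $q$, this can be done so that
\begin{equation}\label{eq:three}
\max\{T(H_1),\,T(H_2),\,3s/4\}<\tau-\delta,\qquad T(H_3)>\tau+\delta .
\end{equation}

Suppose the conclusion fails. Then for every law $H$ on $[0,1]$ and every $\eps\in(0,1)$, the function $c\mapsto\cD((1-\eps)G+\eps H^c)$ has a minimizer within $\delta$ of $T(H)-\tau$. By \eqref{eq:three}, this minimizer is negative for $H_1$ and $H_2$, and positive for $H_3$. The proof of Proposition~\ref{prop:probe}(a) gives
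\[
\int\psi_G\,dH_1\le0,\qquad\int\psi_G\,dH_2\le0,\qquad\int\psi_G\,dH_3\ge0 .
\]
Since $H_3$ is a mixture of $H_1$ and $H_2$, all three integrals vanish. Now replace each $H_i$ by $(1-\eta)H_i+\eta\delta_x$, where $x\in(a,b)$ is any continuity point of $\psi_G$ and $\eta>0$ is small. Both \eqref{eq:three} and the mixture relation persist, so $\psi_G(x)=0$. Thus $\psi_G\equiv0$, and $m_+>0$ by Proposition~\ref{prop:gradient}.

Finally, take a two-point law $H$ on $(a,b)$ with $b_H>b-s/4$ and $T(H)<s/4$. For every $\eps$, the corresponding minimizer is less than $-s/2$. By convexity,
\[
\cD\bigl((1-\eps)G+\eps H^{-s/2}\bigr)\le\cD\bigl((1-\eps)G+\eps H\bigr).
\]
Letting $\eps\downarrow0$ in Proposition~\ref{prop:rare} gives $\cD(G)+m_+s/4\le\cD(G)$, a contradiction.
\end{proof}

The theorem concerns objectives that depend only on the law of the residual. It does not restrict methods that also estimate auxiliary conditional quantities, such as that of \cite{LZH}.

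\section{Risk-Averse and Distributionally Robust Regression}\label{sec:risk}

\subsection{Positively Homogeneous and Coherent Quadrangles}

\begin{proposition}\label{prop:homogeneous}
In Case A, suppose that $T$ or some $\cD\in\fD(T)$ is positively homogeneous. Then
\[
e(x)=k_+x_+^r+k_-x_-^r\qquad\text{for some }r\ge1\text{ and }k_\pm>0 .
\]
The positively homogeneous members of $\fD(T)$ are the positive multiples of $\cD_e^{1/r}$.
\end{proposition}

\begin{proof}
Under either hypothesis there is $\cD\in\fD(T)$ such that $\cD(\cdot/s)\in\fD(T)$ for all $s>0$. Let $q$ be a probe of $\cD$, with support $[a,b]$. Then $sq$ is a smooth point of $\cD(\cdot/s)$, and its score is proportional to $\psi(x/s)$. By Remark~\ref{rem:all}, any centered translate of $sq$ has zero interval $Z$. Hence $s|Z|=|Z|$ for all $s$. So $Z=\{0\}$, and $sq$ is itself centered.

It follows that $J=\R$, and that $\psi(sx)=\kappa(s)\psi(x)$ for $x\in(a,b)$ and $s>0$. Taking small $x>0$ shows that $\kappa$ is positive, nondecreasing, and multiplicative. Thus $\kappa(s)=s^{r-1}$ with $r\ge1$, which gives the form of $e$. The last claim follows from \eqref{eq:rep}, since $\cD_e$ is homogeneous of degree $r$.
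\end{proof}

Call $\cR=\E+\cD$ \emph{coherent} if it is monotone and positively homogeneous. This includes the worst-case expectations over the stochastic divergence balls of \cite{GMRU}.

\begin{theorem}[Coherence Theorem]\label{thm:coherent}
Let $\cD$ be admissible and let $\cR=\E+\cD$ be coherent. If $\cD$ tracks $T$, then either $T=\esssup$, or
\begin{equation}\label{eq:mixture}
\cR=(1-\lambda)\E+\lambda\cvar_\alpha\qquad\text{for some }\lambda\in(0,1],\ \alpha\in(0,1),
\end{equation}
and $T(F)$ is an $\alpha$-quantile of $F$ for all $F\in\cB$. Under (L), the second alternative holds. Conversely, the deviation of each risk in \eqref{eq:mixture} tracks the $\alpha$-quantile.
\end{theorem}

\begin{proof}
\emph{Case A.} By Proposition~\ref{prop:homogeneous}, after multiplying $e$ by a constant we have $\cD=\cD_e^{1/r}$. Let $\P(A)=\pi\le\frac12$. Monotonicity gives $\cR(-\one_A)\le0$, that is, $\cD(-\one_A)\le\pi$. On the other hand, every constant is at distance at least $\frac12$ from $0$ or from $-1$. So $\cD_e(-\one_A)\ge2^{-r}\min\{k_+,k_-\}\pi$. Letting $\pi\downarrow0$ forces $r=1$.

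We can therefore write $e(x)=\lambda\bigl(\frac\alpha{1-\alpha}x_++x_-\bigr)$ with $\lambda>0$. This is a multiple of the loss in the quantile quadrangle \cite[Example~2]{GMRU}. Hence $\cD=\lambda(\cvar_\alpha-\E)$, and $\cS_e$ is the set of $\alpha$-quantiles. For small $\pi$ we have $\cD(-\one_A)=\lambda\pi$, so $\lambda\le1$.

\emph{Case B.} Let $q$ be a probe of $\cD$, with law $G$. For $v\ge0$, the inequality $\cR(q-v)\le\cR(q)$ gives $\int v\,du+\int v\,d\mu\ge0$. Taking $v=(1-u)^n$ and $n\to\infty$ shows $m_-=0$. So $\psi_G$ is negative near the left end, and hence nonpositive everywhere.

For each $s>0$, apply Proposition~\ref{prop:probe}(d) to a centered translate of the smooth point $sq$. Its proof shows that $\eta$ can be replaced by $s\eta$. Thus all centered laws with width in the interval $(s(w_G-\eta),sw_G)$ have the same right endpoint. These open intervals cover the connected set $(0,\infty)$. So all centered laws of positive width have one right endpoint $b^*$. There are arbitrarily narrow probes, so by \eqref{eq:nested} the only centered point mass is $\delta_{b^*}$. Hence $b^*=0$, and $T(F)=b_F$ for all $F$.

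The statement about (L) follows from Theorem~\ref{thm:design}, and the converse follows from \eqref{eq:mix}.
\end{proof}

\begin{remark}[The entries ``none'' in Section~\ref{sec:examples}]\label{rem:table}
Examples 3, 4, 7, 8, 10.1, and 10.3 of \cite{GMRU} are coherent. All except 10.1 are finite on $\cL^2$, so they satisfy (L). For 10.1, (L) follows from the bound $\cR(X)\le\lambda\beta+\lambda\ln\E[\exp(X/\lambda)]$, valid for every $\lambda>0$.

Put $d(\pi)=\cD(\one_A)$, where $\P(A)=\pi$. Under \eqref{eq:mixture}, $d$ consists of two linear pieces. In Examples 4, 7, and 8 it equals
\[
\min\{\pi,\,1-\pi,\,(1-\alpha)/2\},\qquad\frac{\pi(1-\pi)}{K+\pi},\qquad\pi(1-\pi),
\]
respectively. In Examples 3, 10.1, and 10.3, $d(\pi)/\pi\to\infty$ as $\pi\downarrow0$. For Example 3 the ratio grows like $\ln(1/\pi)/(1-\alpha)$. For the other two, given $N$, the divergence ball contains a density equal to $N$ on $A$ once $\pi$ is small. So none of these six quadrangles tracks a statistic.

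Example 9 has $\cD(X)=\E[X-\E X-x]_+-x_-$, which also satisfies (L). Every law in $\cU$ with $\E X+x$ in the interior of its support is a smooth point. Its score takes the two values $-\pi$ and $1-\pi$, where $\pi=\P(X>\E X+x)$. Since $\pi$ varies with the law, Remark~\ref{rem:all} rules out tracking.
\end{remark}

\subsection{Symmetric Deviations and the Risk of a Loss}

For symmetric deviations, Case B reduces to Chebyshev regression.

\begin{proposition}\label{prop:symmetric}
An admissible deviation with $\cD(-X)=\cD(X)$ for all $X$ tracks some statistic if and only if, for a scale $h$, either $\cD=h\circ\cD_e$ with a finite even loss $e$, or $\cD(X)=h(\esssup X-\essinf X)$.
\end{proposition}

\begin{proof}
Deviations of the first kind track a selection of $\cS_e$, and those of the second kind track the midrange. Conversely, suppose that $\cD$ tracks $T$. The reflection $q(u)\mapsto-q(1-u)$ maps smooth points of $\cD$ to smooth points. It replaces the score $\psi_G(x)$ by $-\psi_G(-x)$ almost everywhere.

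\emph{Case A.} Let $z$ be the midpoint of $Z$. By Remark~\ref{rem:all}, centering the reflection of a probe of $\cD$ gives its mirror image about $z$. These probes can be arbitrarily wide, so $J=\R$. On the support of the mirror image, $-\psi(2z-x)=\kappa\psi(x)$ almost everywhere, for some $\kappa>0$. Applying this twice near $Z$ gives $\kappa=1$. The identity is then invariant under $x\mapsto2z-x$, so it holds on arbitrarily long intervals centered at $z$. Hence $e(z+\cdot)$ is a finite even loss, and it generates the same $\cD_e$.

\emph{Case B.} Suppose that some probe of $\cD$ has a nonzero score. After reflection if necessary, the score is nonpositive. The centered reflection has a nonnegative score and the same width. By the proof of (B), it also has the same support $[a,b]$. Proposition~\ref{prop:probe}(d) now gives $a_F=a$ and $b_F=b$ for centered laws of slightly smaller width, which is impossible.

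So every smooth point has $\mu=m(\delta_1-\delta_0)$. By density and weak$^*$ limits, $\cD$ has a subgradient of this form at every $q\in\cU$, with $m=0$ where $\cD(q)=0$. The subgradient inequality shows that $\cD$ takes equal values at members of $\cU$ of equal width. Looking along a ray, we see that $\cD$ is a scale of the width on $\cU$. Proposition~\ref{prop:basic}(b) extends this to $\cL^p$.
\end{proof}

Risk-averse supervised learning minimizes a risk of the loss in place of its mean. Take $p=\infty$. Let $\ell:\R\to[0,\infty)$ be even and convex and vanish only at $0$; for instance, $\ell(x)=x^2$ or $|x|$. Let $\cR_0:\cL^\infty\to\R$ be law-invariant, convex, and monotone, with $\cR_0(0)=0$ and $\cR_0(W+C)=\cR_0(W)+C$. Then $\cR_0$ is Lipschitz, and $\cR_0\ge\E$ by (F1). Hence
\begin{equation}\label{eq:riskloss}
\cE(X)=\cR_0(\ell(X))
\end{equation}
is a regular error with a symmetric admissible deviation $\cD$.

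\begin{theorem}[Entropic Theorem]\label{thm:entropic}
The deviation of the error \eqref{eq:riskloss} tracks some statistic if and only if
\[
\cR_0(W)=\frac1\theta\ln\E[\exp(\theta W)]\qquad\text{for some }\theta\in[0,\infty],
\]
where $\theta=0$ stands for $\E[W]$ and $\theta=\infty$ for $\esssup W$.
\end{theorem}

\begin{proof}
For $\theta<\infty$, the error is an increasing function of $\E[e(X)]$, with $e=\ell$ or $e=\exp(\theta\ell)-1$. For $\theta=\infty$, it equals $\ell(\|X\|_\infty)$. So sufficiency follows from Proposition~\ref{prop:symmetric}.

For necessity, note that $\cD(X)=\cE(X)$ when $X$ has a symmetric law, because $C\mapsto\cE(X-C)$ is then even and convex. Also, every bounded $W\ge0$ has the law of $\ell(X)$ for some such $X$. We consider the two forms of $\cD$ in Proposition~\ref{prop:symmetric}. If $\cD$ is a function of the range, then $\cR_0(W)$ is a function of $\esssup W$. Taking $W$ constant shows that it equals $\esssup W$.

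Otherwise $\cR_0(W)=h(\E[g(W)])$ for $W\ge0$, where $g=e\circ(\ell|_{[0,\infty)})^{-1}$. Constants give $h(g(w))=w$. So $g$ is an increasing homeomorphism of $[0,\infty)$, and $h=g^{-1}$. It remains to identify the translation-equivariant quasi-arithmetic means. This is classical \cite{Nagumo}, and we recall the argument.

For $c\ge0$, the identity $\cR_0(W+c)=\cR_0(W)+c$ says that the map $y\mapsto g(g^{-1}(y)+c)$ commutes with expectations. It is therefore affine:
\[
g(w+c)=k(c)g(w)+g(c).
\]
Exchanging $w$ and $c$ shows that $k=1+\sigma g$ for a constant $\sigma$. If $\sigma=0$, then $g$ is linear and $\cR_0=\E$. Otherwise $k(w+c)=k(w)k(c)$, so $g(w)=(\exp(\theta w)-1)/\sigma$. Here $\theta>0$, because $g$ is unbounded. In every case, adding constants extends the formula from $W\ge0$ to $\cL^\infty$.
\end{proof}

The only coherent risks in this family are the mean and the worst case. Consider, then, distributionally robust least squares with any law-invariant ambiguity set of densities whose worst-case expectation is neither of these two. It tracks no conditional statistic. It is also not design invariant, because the implication (b)$\Rightarrow$(a) in Theorem~\ref{thm:design} does not use (L).

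\end{document}
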